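# A Short Proof of the Faster Rates for Learned Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the instrumental variable (IV) method of Wang, Zhou and Zhu, which learns a first-stage kernel by passing Gaussian process draws through a black-box regression algorithm. We give a short proof of their posterior contraction theorem. It consists of one comparison between two quadratic forms, established with moment bounds and the textbook symmetrization and contraction inequalities. The proof needs fewer assumptions than the original and removes the logarithmic factors. Their kernel approximation theorem and their rate for the point estimator follow along the way.

## 1 Introduction

Nonparametric IV regression seeks a function $f_0$ that satisfies

$$\mathbb E(\mathbf y-f_0(\mathbf x)\mid \mathbf z)=0\quad\text{a.s.},\tag{1}$$

for a treatment $\mathbf x$, a response $\mathbf y$ and an instrument $\mathbf z$. For high-dimensional instruments, Wang, Zhou and Zhu [1] proposed to draw functions from a Gaussian process (GP) prior, regress them on $\mathbf z$ with any learner, and use the fits as the features of a first-stage kernel. Their main theorem [1, Theorem 5.2] says that the resulting quasi-posterior contracts at the minimax rate, up to logarithms. They also prove an approximation theorem for the learned kernel [1, Theorem 4.1] and a rate for a point estimator [1, Proposition 5.1].

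The proof of the contraction theorem is long. It passes through entropy numbers of the learned space, their duality, small-ball probabilities, sup-norm approximation, fractional posteriors and a peeling argument. These estimates are then inserted into the numerator and denominator bounds of [2]. The point estimator is treated separately, by chaining and a modified theorem of [3].

Our starting point is that the quasi-posterior is Gaussian. Its mean and spread are both controlled once its precision is bounded below by the population precision. The two precisions differ for three reasons:

1. The instruments are sampled.
2. We observe $f(\mathbf x)$ in place of $\mathbb E(f(\mathbf x)\mid\mathbf z)$.
3. The first-stage kernel is learned.

Each of the first two costs one variance calculation. The third only requires the learned Gram matrix to dominate the ideal one, which is a one-sided bound on a Gaussian sample covariance. We prove all three results of [1] in this way. No lemma of [1], [2] or [3] is used.

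Section 2 fixes the setting, and Section 3 introduces the two quadratic forms. Section 4 treats kernel learning, and Section 5 states the IV results, including the main theorem. Section 6 discusses earlier work. Complete proofs are in the appendices.

## 2 Notations and Setup

**Notations.** The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the relevant marginal of the data distribution $P$. Constants in $\lesssim$ and $\asymp$ are free of sample sizes, and $O_p$ refers to all randomness. We write $\preceq$ for the order of self-adjoint operators and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a positive trace-class operator $T$ and $t>0$, let $\lambda_i(T)$ be its $i$-th largest eigenvalue and

$$N_t(T):=\operatorname{Tr}\big(T(T+t)^{-1}\big).$$

We equip $\mathbb R^n$ with $\langle u,v\rangle_n:=\frac1n\sum_iu_iv_i$.

**Problem Setup.** Let $Ef:=\mathbb E(f(\mathbf x)\mid\mathbf z=\cdot)$, and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k_x$.

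**Assumption 2.1** (data and second stage).

- (i) $f_0\in L_2(P(dx))$ satisfies (1), and $\mathbf y$ is bounded.
- (ii) The data are $n_1$ i.i.d. copies of $(\mathbf z,\mathbf x)$, and an independent sample $\mathcal D_2=(Z,X,Y)$ of $n$ i.i.d. copies of $(\mathbf z,\mathbf x,\mathbf y)$. Both sizes tend to infinity.
- (iii) On the support of $\mathbf x$ in $\mathbb R^{d_x}$, $k_x$ is continuous and $k_x(x,x)\le\sigma^2$. Its Mercer eigenpairs $(\lambda_i,\varphi_i)$ satisfy $\lambda_i\lesssim i^{-(b+1)}$ for some $b>0$.

Our $n$ is the $n_2$ of [1]. Define

$$\phi(x):=k_x(x,\cdot),\qquad \psi(z):=\mathbb E(\phi(\mathbf x)\mid\mathbf z=z),\qquad A:=\mathbb E[\psi(\mathbf z)\otimes\psi(\mathbf z)].$$

For $h\in\mathcal H$ we have $Eh=\langle h,\psi(\cdot)\rangle_{\mathcal H}$ and $\langle h,Ah\rangle_{\mathcal H}=\|Eh\|_2^2$.

A draw from $\Pi:=\mathcal{GP}(0,k_x)$ can be represented as $f=\sum_k\theta_ku_k$, with i.i.d. standard normal $\theta_k$ and any orthonormal basis $(u_k)$ of $\mathcal H$. Hence $Ef\sim\mathcal{GP}(0,k_z)$, where $k_z(z,z'):=\langle\psi(z),\psi(z')\rangle_{\mathcal H}$. Denote the RKHS of $k_z$ by $\mathcal I$ and its integral operator by $T_z$. The operators $T_z$ and $A$ have the same nonzero eigenvalues.

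**The Learned Kernel.** The algorithm of [1] draws $f^{(1)},\dots,f^{(m)}$ independently from $\Pi$. Using the first sample, it regresses $f^{(j)}(\mathbf x)$ on $\mathbf z$ to obtain an estimate $\hat g^u_j$ of $g_j:=Ef^{(j)}$. Clipping this estimate at a level $\tau$, from above or from both sides, gives $\hat g_j$. The learned first stage is the RKHS $\tilde{\mathcal I}$ of

$$\tilde k_z(z,z'):=\frac1m\sum_{j=1}^m\hat g_j(z)\hat g_j(z').$$

In this space, $\|\sum_jc_j\hat g_j\|^2_{\tilde{\mathcal I}}\le m\sum_jc_j^2$.

**Assumption 2.2** (first stage).

- (i) $k_z(z,z)\le\sigma^2$, and $\lambda_i(T_z)\lesssim i^{-(\bar b+1)}$ for some $\bar b>0$.
- (ii) $\mathbb E\|\hat g_j^u-g_j\|_2^2\le\xi^2$ for all $j$, where $\xi=\xi_{n_1}$.
- (iii) $\tau^2\ge2\sigma^2(\bar b+1)\log m$. We allow $\tau=\infty$.

Parts (i) and (ii) come from Assumptions 4.1 and 4.2 of [1]. In the IV setting we take $\bar b\ge b$, which is possible because $\|Eh\|_2\le\|h\|_2$. Part (iii) makes explicit the requirement $\tau\gtrsim\sqrt{\log m}$ of [1, Appendix C.2]. It eventually holds for both levels used in [1], namely $C\log m$ with $m\to\infty$ and $C\log n_1$ with $m$ polynomial in $n_1$. By (i),

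$$N_t(T_z)\lesssim\int_0^\infty\min\{1,s^{-(\bar b+1)}/t\}\,ds\asymp t^{-1/(\bar b+1)},\tag{2}$$

and the same bound holds for $N_t(A)=N_t(T_z)$.

## 3 From Minimax Estimation to Quadratic Forms

Fix regularization parameters $t,\mu>0$. On $\mathbb R^n$, put

$$K:=\frac1m\sum_j\hat g_j(Z)\otimes\hat g_j(Z),\qquad L:=K(K+t)^{-1},$$

so that $0\preceq L\preceq I$. The loss of [1] is

$$\ell(f):=\max_{g\in\tilde{\mathcal I}}\Big\{2\langle f(X)-Y,g(Z)\rangle_n-\|g(Z)\|_n^2-t\|g\|_{\tilde{\mathcal I}}^2\Big\}=\|L^{1/2}(f(X)-Y)\|_n^2.\tag{3}$$

To check this known identity, let $Ug:=g(Z)$ and $r:=f(X)-Y$. Then $UU^*=K$, and the maximum equals $\langle r,U(U^*U+t)^{-1}U^*r\rangle_n=\langle r,Lr\rangle_n$. The additional constant $\kappa$ in the objective of [1] only rescales $t$ and $\mu$.

With $J(f):=\ell(f)+\mu\|f\|_{\mathcal H}^2$, the point estimator and the quasi-posterior are

$$\hat f:=\arg\min_{f\in\mathcal H}J(f),\qquad \Pi_n(df)\propto e^{-\ell(f)/(2\mu)}\,\Pi(df).\tag{4}$$

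Let $S:\mathcal H\to\mathbb R^n$ be the map $h\mapsto h(X)$. We will compare the operators

$$\hat W:=S^*LS+\mu\qquad\text{and}\qquad W:=A+t.\tag{5}$$

The second defines the norm $\|h\|_W^2:=\|Eh\|_2^2+t\|h\|_{\mathcal H}^2$. The first is the quadratic part of $J$. Thus $\hat f=\hat W^{-1}S^*LY$, and

$$\langle f-\hat f,\hat W(f-\hat f)\rangle_{\mathcal H}=J(f)-J(\hat f)\le J(f)\qquad\text{for all }f\in\mathcal H.\tag{6}$$

## 4 Kernel Learning as Covariance Domination

The following lemma shows that a covariance estimated from perturbed Gaussian samples cannot be much too small in any direction.

**Lemma 4.1** (domination; proof in Appendix A.1). *Let $g_1,\dots,g_m$ be i.i.d. centered Gaussian vectors in a separable Hilbert space, with covariance $T$. Let $\hat g_1,\dots,\hat g_m$ be arbitrary random vectors, and set*

$$\hat T:=\frac1m\sum_j\hat g_j\otimes\hat g_j,\qquad e^2:=\frac1m\sum_j\|\hat g_j-g_j\|^2.$$

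*For each $t>0$, with probability at least $1-8\sqrt{N_t(T)/m}$,*

$$T\preceq9(\hat T+e^2+t).\tag{7}$$

Applying the lemma in $L_2(P(dz))$ gives [1, Theorem 4.1] with $c_r=5$. As in [1], this result needs no IV structure: $k_z$ may be any kernel, with $g_j$ drawn i.i.d. from $\mathcal{GP}(0,k_z)$.

**Theorem 4.2** (approximation; proof in Appendix A.2). *Suppose Assumption 2.2 holds. Let $\operatorname{Proj}$ be the projection onto the leading $\lfloor m/2\rfloor$ eigenfunctions of $T_z$. With probability tending to one, every $g^*\in L_2(P(dz))$ admits a $\tilde g\in\tilde{\mathcal I}$ such that*

$$\begin{aligned}\|\tilde g\|_{\tilde{\mathcal I}}&\le5\|\operatorname{Proj}g^*\|_{\mathcal I},\\ \|\tilde g-g^*\|_2&\le5\|\operatorname{Proj}g^*\|_{\mathcal I}\big(\xi+m^{-(\bar b+1)/2}\big)\sqrt{\log n_1}+\|g^*-\operatorname{Proj}g^*\|_2.\end{aligned}$$

The IV results do not go through Theorem 4.2. For them we apply Lemma 4.1 in $\mathbb R^n$, conditionally on $Z$. We therefore never compare empirical and population norms on $\tilde{\mathcal I}$, and need no entropy or sup-norm bounds for that space.

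## 5 Consequences for IV Regression

One comparison covers both regularization schemes of [1].

**Proposition 5.1** (comparison; proof in Appendix B.1). *Suppose Assumptions 2.1 and 2.2 hold, and $\mu\asymp t$. Set $d:=\lceil t^{-1/(\bar b+1)}\rceil$, and let $R$ satisfy $\|h\|_\infty^2\le R\|h\|_W^2$ for all $h\in\mathcal H$. If*

$$\xi^2\lesssim t,\qquad d=o(m),\qquad Rd=o(n),\tag{8}$$

*then $W\preceq\Gamma\hat W$ for a random scalar $\Gamma=O_p(1)$. Moreover, for any deterministic $f^\dagger\in\mathcal H$, which may depend on $n$,*

$$\|\hat f-f^\dagger\|_W^2=O_p\Big(\|E(f^\dagger-f_0)\|_2^2+t\|f^\dagger\|_{\mathcal H}^2+(1+\|f^\dagger\|_\infty^2)\frac dn\Big).\tag{9}$$

### 5.1 The Point Estimator in the Kernel Scheme

When $f_0\in\mathcal H$, we can take $R=\sigma^2/t$ and $f^\dagger=f_0$. This immediately gives the following.

**Corollary 5.2.** *Suppose Assumptions 2.1 and 2.2 hold, and $f_0\in\mathcal H$. If $\mu\asymp t\gtrsim\xi^2$ and $d=o(\min\{m,nt\})$, then*

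$$\|E(\hat f-f_0)\|_2=O_p\big(\sqrt t\,(1+\|f_0\|_{\mathcal H})\big).$$

In [1, Appendix E.1], $m\ge n^{1/(b+2)}$, and the regularizers are set by a bound on the squared critical radius. This makes $t$ equal to $\xi^2+n^{-(b+1)/(b+2)}$ times a diverging logarithmic factor. Then $d=o(n^{1/(b+2)})$ and $nt\gtrsim n^{1/(b+2)}$, so the corollary applies. It yields the rate $\xi+n^{-(b+1)/(2(b+2))}$ up to logarithms, which is [1, Proposition 5.1].

### 5.2 Contraction of the Quasi-Posterior

In the GP scheme, $t\asymp\mu\asymp1/n$ and $f_0$ need not belong to $\mathcal H$. Let $P_j$ be the $L_2$ projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_j\}$, and let $P_j^\perp:=I-P_j$.

**Assumption 5.1** (GP scheme). We have $b>1$, and the following hold for some $p>0$ and $\eta\in(0,b)$.

- (i) *Approximability.* For each $j\ge1$ there is $f_j\in\mathcal H$ with $\|f_j\|_{\mathcal H}^2\lesssim j$ and $\|f_j-f_0\|_2^2\lesssim j^{-b}$.
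- (ii) *Link condition.* For all $h\in L_2(P(dx))$ and $j\ge1$,
$$j^{-2p}\|P_jh\|_2^2\lesssim\|Eh\|_2^2\lesssim\sum_ii^{-2p}\langle h,\varphi_i\rangle_2^2.$$
- (iii) *Embedding.* For all $h\in\mathcal H$, $\|h\|_\infty^2\lesssim\sum_i\lambda_i^{-(b-\eta)/(b+1)}\langle h,\varphi_i\rangle_2^2$.
- (iv) *Eigendecay.* $\lambda_i(T_z)\asymp i^{-(\bar b+1)}$, with $\bar b=b+2p$.

All four are hypotheses of [1, Theorem 5.2]. Part (i) is their Assumption 2.2(iii).b, reindexed. They print $\|f_j-f_0\|_{\mathcal H}$ in the first bound, which implies our version. Parts (ii) and (iii) are their Assumptions E.1 and E.2. Part (iv) is the eigenvalue clause of their Assumption D.1, with the value of $\bar b$ that they fix under the link condition.

**Theorem 5.3** (posterior contraction; proof in Appendix B.2). *Suppose Assumptions 2.1, 2.2 and 5.1 hold, and*

$$t\asymp\mu\asymp n^{-1},\qquad\xi^2\lesssim n^{-1},\qquad m/n^{1/(b+2p+1)}\to\infty.$$

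*Let $\epsilon_n:=n^{-\frac{b}{2(b+2p+1)}}$ and $\delta_n:=n^{-\frac{b+2p}{2(b+2p+1)}}$. Then*

$$\int\|f-f_0\|_2^2\,\Pi_n(df)=O_p(\epsilon_n^2),\qquad\int\|E(f-f_0)\|_2^2\,\Pi_n(df)=O_p(\delta_n^2).\tag{10}$$

*Consequently, for any $M_n\to\infty$, there are events determined by the first stage, with probability tending to one, on which*

$$\mathbb E_{\mathcal D_2}\Pi_n\{\|f-f_0\|_2\ge M_n\epsilon_n\}\to0,\qquad\mathbb E_{\mathcal D_2}\Pi_n\{\|E(f-f_0)\|_2\ge M_n\delta_n\}\to0.$$

This contains [1, Theorem 5.2]. That theorem assumes

$$\xi^2\log n+n_1^{-(b+2p)/(b+2p+1)}\lesssim n^{-1},\qquad m\asymp n_1^{1/(b+2p+1)}.$$

These conditions give $\xi^2\lesssim n^{-1}$ and $m\gtrsim n^{1/(b+2p)}$, so ours hold. Its conclusion is the case where $M_n$ is a power of $\log n$.

Several hypotheses of [1] are not needed. They include the sup-norm guarantee for the regression algorithm (Assumption D.2), the embedding property of $\mathcal I$ (the rest of Assumption D.1), and the boundedness of GP draws (Assumption 4.1(iii)).

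## 6 Related Work

**Covariance Estimation and Kernel Approximation.** The algorithm, the ideal kernel $k_z$ and the statements reproved here are due to [1]. Their approximation proof inverts a Gaussian coefficient matrix, much as in randomized range finding [4, 5]. Lemma 4.1 instead adapts the method of Koltchinskii and Mendelson [6], who bound sample covariances from below using $L_1$–$L_2$ norm equivalence, symmetrization and contraction. The passage from an operator inequality to a ridge approximation is familiar from the study of random features [7]. Whitening by a regularized covariance is standard for kernel regression [8], as is its combination with an embedding condition [9].

**IV Regression and Inverse Problems.** The closed forms of the estimator and the quasi-posterior are known [2, 3]. Bounding the mean and spread of a conjugate posterior separately is standard when the forward operator is known [10]. Transferring a rate from $Ef$ to $f$ is also standard [11]. Our treatment of endogeneity follows the literature on many instruments, where the bias of two-stage least squares is governed by the trace of the first-stage smoother [12, 13]. What we add is the comparison $W\preceq\Gamma\hat W$ for a learned first stage, valid even under the weak regularization of a GP prior.

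Contraction of quasi-posteriors with a sieve first stage is studied in [14, 15]. Other recent work treats two-stage kernel IV [16, 17], uniform inference for kernel IV [18], and a different GP posterior [19]. We know of no proof of the results of [1] for the learned kernel other than the original one.

# Appendix

## A Deferred Proofs: Kernel Learning

We use the symmetrization and contraction inequalities [20, Lemmas 26.2 and 26.9] in the following form. Let $\zeta_j$ be i.i.d., let $\varepsilon_j$ be independent random signs, and let $\mathcal U$ be a countable class of real functions with an integrable envelope. Then

$$\mathbb E\sup_{u\in\mathcal U}\Big(\mathbb E|u(\zeta_1)|-\frac1m\sum_j|u(\zeta_j)|\Big)\le2\,\mathbb E\sup_{u\in\mathcal U}\frac1m\sum_j\varepsilon_ju(\zeta_j).\tag{11}$$

We also record the effect of clipping. It is a 1-Lipschitz map, so $|\hat g_j-g_j|\le|\hat g_j^u-g_j|+(|g_j|-\tau)_+$ pointwise. A centered normal density $\rho$ with variance at most $\sigma^2$ satisfies $\rho(s+\tau)\le\rho(s)e^{-\tau^2/(2\sigma^2)}$ for $s\ge0$. Hence $\mathbb E(|g_j(z)|-\tau)_+^2\le\sigma^2e^{-\tau^2/(2\sigma^2)}$, and Assumption 2.2 gives

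$$\mathbb E\|\hat g_j-g_j\|_2^2\le2\xi^2+2\sigma^2m^{-(\bar b+1)}.\tag{12}$$

### A.1 Proof of Lemma 4.1

Define

$$D:=\sup_{\|(T+t)^{1/2}u\|\le1}\Big(\mathbb E|\langle g_1,u\rangle|-\frac1m\sum_j|\langle g_j,u\rangle|\Big)\ge0.$$

By (11), applied to a countable dense set of $u$, and by Jensen's inequality,

$$\mathbb ED\le2\,\mathbb E\Big\|\frac1m\sum_j\varepsilon_j(T+t)^{-1/2}g_j\Big\|\le2\sqrt{N_t(T)/m}.$$

Markov's inequality gives $D\le1/4$ with the stated probability. Now $\mathbb E|\langle g_1,u\rangle|=\sqrt{2/\pi}\,\|T^{1/2}u\|$ and $\sqrt{2/\pi}>3/4$. On this event, every $u$ therefore satisfies

$$\begin{aligned}\tfrac34\|T^{1/2}u\|&\le\frac1m\sum_j|\langle g_j,u\rangle|+\tfrac14\|(T+t)^{1/2}u\|\\&\le\|\hat T^{1/2}u\|+e\|u\|+\tfrac14\|T^{1/2}u\|+\tfrac14\sqrt t\,\|u\|.\end{aligned}$$

The second line uses $g_j=\hat g_j+(g_j-\hat g_j)$ and Cauchy–Schwarz. Thus $\|T^{1/2}u\|\le2\|\hat T^{1/2}u\|+2e\|u\|+\frac12\sqrt t\,\|u\|$. Squaring gives (7), since $4+4+\frac14\le9$. ∎

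### A.2 Proof of Theorem 4.2

Apply Lemma 4.1 in $L_2(P(dz))$ with $t:=(\xi^2+m^{-(\bar b+1)})\log n_1$. By (2), $N_t(T_z)/m\to0$. By (12), $\mathbb P(e^2>t)\to0$. So $T_z\preceq18(\hat T+t)$ with probability tending to one. Equivalently, $\|(\hat T+t)^{-1/2}T_z^{1/2}\|^2\le18$.

On this event, take any $g^*$ and write $g:=\operatorname{Proj}g^*=T_z^{1/2}u$ with $\|u\|_2=\|g\|_{\mathcal I}$. Put

$$a:=(\hat T+t)^{-1}g,\qquad\tilde g:=\hat Ta=\frac1m\sum_j\langle\hat g_j,a\rangle_2\,\hat g_j.$$

Then $g-\tilde g=ta$ and $\|\tilde g\|^2_{\tilde{\mathcal I}}\le\langle a,\hat Ta\rangle_2$, so

$$\|\tilde g\|_{\tilde{\mathcal I}}^2+t^{-1}\|g-\tilde g\|_2^2\le\langle a,(\hat T+t)a\rangle_2=\|(\hat T+t)^{-1/2}T_z^{1/2}u\|_2^2\le18\|g\|_{\mathcal I}^2.$$

Both claims follow, using the triangle inequality for the second. ∎

## B Deferred Proofs: IV Regression

### B.1 Proof of Proposition 5.1

Define $G:\mathcal H\to\mathbb R^n$ by $Gh:=(Eh)(Z)$. Then $G^*G=\frac1n\sum_i\psi(z_i)\otimes\psi(z_i)$ has mean $A$. Given $Z$, the vectors $g_j(Z)$ are i.i.d. centered Gaussian, with covariance operator $GG^*$.

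Let $e^2:=\frac1m\sum_j\|\hat g_j(Z)-g_j(Z)\|_n^2$. Since $Z$ is independent of the first stage, (12) and (8) give $\mathbb Ee^2\lesssim t$. Also,

$$\|W^{-1/2}\phi(x)\|_{\mathcal H}^2=\sup_{\|h\|_W\le1}h(x)^2\le R.$$

By Jensen's inequality, $\|W^{-1/2}\psi(\mathbf z)\|^2_{\mathcal H}\le R$ almost surely.

**Step 1: traces.** Let $H$ be the projection onto $d$ leading eigenvectors of $A$. Let $Q$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the range of $GH$. It depends only on $Z$, and $QG=QG(I-H)$. Therefore

$$\begin{aligned}\mathbb E\operatorname{Tr}(QGG^*)&\le\mathbb E\|G(I-H)\|_{\rm HS}^2=\sum_{i>d}\lambda_i(A)\lesssim d^{-\bar b}\le td,\\ \mathbb E\operatorname{Tr}(QK)&=\frac1m\sum_j\mathbb E\|Q\hat g_j(Z)\|_n^2\le2\,\mathbb E\operatorname{Tr}(QGG^*)+2\,\mathbb Ee^2\lesssim td.\end{aligned}$$

For $T\succeq0$, the operator $T(T+t)^{-1}$ is at most $I$ and at most $T/t$. Since $I-Q$ has rank at most $d$, we get $N_t(T)\le d+\operatorname{Tr}(QT)/t$. Hence

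$$\mathbb EN_t(GG^*)\lesssim d,\qquad\mathbb E\operatorname{Tr}L=\mathbb EN_t(K)\lesssim d.\tag{13}$$

The matrix $L$ is fixed once we condition on $Z$ and the first stage. Suppose that, under this conditioning, $v_1,\dots,v_n$ are independent centered vectors in a Hilbert space, with second moments at most $s^2$. The off-diagonal terms below then have mean zero, so

$$\mathbb E\,\frac1n\sum_{i,k}L_{ik}\langle v_i,v_k\rangle\le\frac{s^2}n\,\mathbb E\operatorname{Tr}L\lesssim\frac{s^2d}n.\tag{14}$$

**Step 2: three comparisons.** The random factors in (15)–(17) do not depend on $h\in\mathcal H$.

*Sampled instruments.* Put $w:=W^{-1/2}\psi(\mathbf z)$, so that $\mathbb E\|w\|^2_{\mathcal H}=N_t(A)\lesssim d$ by (2). The variance formula for an i.i.d. average gives

$$\mathbb E\|W^{-1/2}(G^*G-A)W^{-1/2}\|_{\rm HS}^2\le\frac{\mathbb E\|w\|^4_{\mathcal H}}n\lesssim\frac{Rd}n\to0.$$

Consequently,

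$$\|Eh\|_2^2\le\|Gh\|_n^2+o_p(1)\|h\|_W^2.\tag{15}$$

*Endogeneity.* Apply (14) to $v_i:=W^{-1/2}(\phi(x_i)-\psi(z_i))$, with $s^2=R$. It reads

$$\mathbb E\|L^{1/2}(S-G)W^{-1/2}\|_{\rm HS}^2\lesssim\frac{Rd}n\to0.$$

Consequently,

$$\|L^{1/2}Gh\|_n^2\le2\|L^{1/2}Sh\|_n^2+o_p(1)\|h\|_W^2.\tag{16}$$

*Learned kernel.* Apply Lemma 4.1 in $\mathbb R^n$, conditionally on $Z$. By (13), the unconditional failure probability is $O(\sqrt{d/m})=o(1)$. Otherwise we have

$$GG^*\preceq\gamma(K+t),\qquad\gamma:=9(1+e^2/t)=O_p(1),$$

that is, $\|(K+t)^{-1/2}G\|^2\le\gamma$. Since $I=L+t(K+t)^{-1}$, this yields

$$\|Gh\|_n^2\le\|L^{1/2}Gh\|_n^2+\gamma t\|h\|_{\mathcal H}^2.\tag{17}$$

Combining (15), (17) and (16), with probability tending to one we have

$$(1-o_p(1))\|h\|_W^2\le2\|L^{1/2}Sh\|_n^2+(1+\gamma)t\|h\|_{\mathcal H}^2\qquad\text{for all }h\in\mathcal H.$$

As $t\asymp\mu$, this proves $W\preceq\Gamma\hat W$ with $\Gamma=O_p(1)$.

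**Step 3: the estimator.** By Step 2 and (6), $\|\hat f-f^\dagger\|_W^2\le\Gamma J(f^\dagger)$. By (1),

$$f^\dagger(X)-Y=(E(f^\dagger-f_0))(Z)+v,$$

where the coordinates of $v$ satisfy the conditions of (14) with $s^2\lesssim1+\|f^\dagger\|_\infty^2$. Using $L\preceq I$ on the first term and (14) on the second, we obtain

$$\mathbb EJ(f^\dagger)\lesssim\|E(f^\dagger-f_0)\|_2^2+(1+\|f^\dagger\|_\infty^2)\frac dn+t\|f^\dagger\|_{\mathcal H}^2.$$

Markov's inequality gives (9). ∎

### B.2 Proof of Theorem 5.3

Here $d^{b+2p+1}\asymp n$, so $\epsilon_n^2\asymp d^{-b}$ and $\delta_n^2\asymp d^{-b-2p}\asymp d/n$. Define the quadratic form

$$q(h):=d^{2p}\|Eh\|_2^2+\|P_d^\perp h\|_2^2.$$

The link condition gives $\|h\|_2^2\lesssim q(h)$. Both parts of (10) will therefore follow from

$$q(\hat f-f_0)=O_p(d^{-b}),\qquad\int q(f-\hat f)\,\Pi_n(df)=O_p(d^{-b}).\tag{18}$$

**Step 1: Proposition 5.1 applies.** The first two conditions in (8) are assumed. By the min–max principle and the link condition, $\lambda_i(A)\lesssim i^{-2p}\lambda_i$. Together with Assumptions 5.1(iv) and 2.1(iii), this gives $\lambda_i\asymp i^{-(b+1)}$. For $h\in\mathcal H$, split the embedding bound at $i=d$ and use the link condition:

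$$\begin{aligned}\|h\|_\infty^2\lesssim\sum_ii^{b-\eta}\langle h,\varphi_i\rangle_2^2&\lesssim d^{b-\eta}\|P_dh\|_2^2+d^{-1-\eta}\|h\|_{\mathcal H}^2\\&\lesssim d^{b+2p-\eta}\|Eh\|_2^2+d^{-1-\eta}\|h\|_{\mathcal H}^2\asymp nd^{-1-\eta}\|h\|_W^2.\end{aligned}$$

We may thus take $R\asymp nd^{-1-\eta}$, and then $Rd/n\asymp d^{-\eta}\to0$.

**Step 2: the mean.** By approximability,

$$\|P_j^\perp f_0\|_2\le\|f_0-f_j\|_2+\lambda_{j+1}^{1/2}\|f_j\|_{\mathcal H}\lesssim j^{-b/2}.$$

So the squared coefficients $\langle f_0,\varphi_i\rangle_2^2$ with $2^l\le i<2^{l+1}$ sum to $O(2^{-lb})$. For $f^\dagger:=P_df_0$, this gives

$$\|f^\dagger\|_{\mathcal H}^2\lesssim\sum_{l:\,2^l\le d}2^{l(b+1)}2^{-lb}\lesssim d,\qquad\|f^\dagger\|_\infty^2\lesssim\sum_{l\ge0}2^{l(b-\eta)}2^{-lb}\lesssim1.$$

The link condition gives $\|E(f^\dagger-f_0)\|_2^2\lesssim d^{-2p-b}$, and hence $q(f^\dagger-f_0)\lesssim d^{-b}$.

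Now (9) yields $\|\hat f-f^\dagger\|_W^2=O_p(d/n)$. For $h\in\mathcal H$ we have $\|P_d^\perp h\|_2^2\le\lambda_{d+1}\|h\|_{\mathcal H}^2$ and $\lambda_{d+1}\asymp d^{2p}t$, so $q(h)\lesssim d^{2p}\|h\|_W^2$. Thus $q(\hat f-f^\dagger)=O_p(d^{-b})$, which proves the first part of (18).

**Step 3: the spread.** Fix the data and the first stage. Since $S^*LS$ has finite rank, $\mathcal H$ has an orthonormal basis $(u_k)$ with $\hat Wu_k=\omega_ku_k$ and $\omega_k\ge\mu$. Expand the prior as $f=\sum_k\theta_ku_k$. This series converges almost surely, both in $L_2(P(dx))$ and at each $x_i$. In these coordinates,

$$\ell(f)=\sum_k\Big((\omega_k-\mu)\theta_k^2-2\theta_k\langle S^*LY,u_k\rangle_{\mathcal H}\Big)+\text{const},$$

with only finitely many nonzero terms. Completing the square shows that under $\Pi_n$ the $\theta_k$ are independent normal variables, with means $\langle\hat f,u_k\rangle_{\mathcal H}$ and variances $\mu/\omega_k\le1$. Since $\hat W^{-1}\preceq\Gamma W^{-1}$,

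$$\begin{aligned}\int\|E(f-\hat f)\|_2^2\,\Pi_n(df)&=\mu\operatorname{Tr}(A\hat W^{-1})\le\mu\Gamma N_t(A)=O_p(d/n),\\ \int\|P_d^\perp(f-\hat f)\|_2^2\,\Pi_n(df)&\le\sum_k\|P_d^\perp u_k\|_2^2=\sum_{i>d}\lambda_i\lesssim d^{-b}.\end{aligned}$$

This proves the second part of (18), and hence (10).

Finally, let $\pi_n$ be the sum of the two posterior probabilities in the theorem. By (10) and Markov's inequality, $\pi_n=O_p(M_n^{-2})$. Since $\pi_n\le2$, it follows that $a_n:=\mathbb E\pi_n\to0$. Another use of Markov's inequality gives $\mathbb E_{\mathcal D_2}\pi_n\le\sqrt{a_n}$ on a first-stage event of probability at least $1-\sqrt{a_n}$. ∎
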